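\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\T}{{\sf T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Bounded weak simultaneous diagonalization]{Bounded weak simultaneous diagonalization without canonical forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{simultaneous diagonalization, weak simultaneous diagonalization, symmetric matrix pair, orbit closure, simultaneous triangularization}
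\subjclass[2020]{15A20, 15A21, 15A22}

\begin{abstract}
A finite set of real symmetric matrices is called TWSD-B if one sequence of congruences of determinant one makes all its members converge to diagonal matrices. Ding, Li and Zhang used the canonical forms of symmetric pairs to prove that a pair $\{A,B\}$ with $A$ nonsingular is TWSD-B exactly when $A^{-1}B$ has only real eigenvalues, and that a pair whose span contains no nonsingular matrix is always TWSD-B. We prove both statements by one short argument, which consists of minimizing the Frobenius norm and expanding a sum of squares. The same argument shows that a finite set $\{A_i\}$ whose span contains a nonsingular matrix $S$ is TWSD-B exactly when the matrices $S^{-1}A_i$ are simultaneously triangularizable over $\RR$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $m\geq1$, write $\SL_m(\RR)$ for the group of real $m\times m$ matrices of determinant one, and let
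\begin{equation}\label{eq:C}
\cC=\{A_i\}_{1\leq i\leq L}
\end{equation}
consist of real symmetric $m\times m$ matrices. One calls $\cC$ \emph{simultaneously diagonalizable} (SD) if a single $P\in\SL_m(\RR)$ makes every $P^\T A_iP$ diagonal. Following Ding, Li and Zhang \cite[Definition 3.3]{DLZ}, one calls $\cC$ \emph{bounded transformation based weakly simultaneously diagonalizable} (TWSD-B) if there are $P_k\in\SL_m(\RR)$ and uniformly bounded diagonal matrices $D_k^{(i)}$ with
\begin{equation}\label{eq:def}
\lim_{k\to\infty}\sum_{i=1}^L\|P_k^\T A_iP_k-D_k^{(i)}\|^2=0.
\end{equation}
The set $\cC$ is \emph{nonsingular} if its real linear span contains a nonsingular matrix, and \emph{singular} if it does not.

Since SD is a restrictive property, several relaxations of it have been studied, largely with a view to quadratically constrained quadratic programming. Wang and Jiang \cite{WJ} characterized the pairs and the nonsingular triples that are limits of SD sets. The central result of \cite{DLZ} is the characterization of TWSD-B pairs \cite[Theorems 3.8 and 3.9]{DLZ}:
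\begin{itemize}
\item if $A$ is nonsingular, then $\{A,B\}$ is TWSD-B exactly when all eigenvalues of $A^{-1}B$ are real;
\item every singular pair is TWSD-B.
\end{itemize}
The proof in \cite{DLZ}, which is the only earlier one we know, rests on the classification of real symmetric pairs under congruence. It takes Uhlig's canonical form \cite{Uhlig} in the nonsingular case and the general form with five types of blocks \cite{LR} in the singular case, and then constructs scalings adapted to the blocks. The two sufficient conditions for larger sets in \cite{DLZ} need, in addition, the block Toeplitz structure of the matrices that commute with a Jordan form.

In this paper, we prove the characterization without any classification. Among all limits of pairs $(P^\T AP,P^\T BP)$ with $\det P=1$, we take a pair $(B_1,B_2)$ of least Frobenius norm. One differentiation shows that $B_1^2+B_2^2$ is a multiple of the identity. Under this identity, any nontrivial real zero of $\det(xB_1+yB_2)$ produces a common eigenvector, which splits off orthogonally. The whole proof consists of Lemmas \ref{lem:min} and \ref{lem:split} and a few lines for each of the two statements. It uses neither the Jordan form nor any result of \cite{DLZ}.

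The two lemmas hold for any number of matrices. We use this to show that, when $S\in\spn(\cC)$ is nonsingular, $\cC$ is TWSD-B exactly when the matrices $S^{-1}A_i$ are simultaneously triangularizable over $\RR$. This criterion implies the four theorems on larger sets in \cite[Section 3.5]{DLZ}, and it removes the hypothesis on Jordan blocks from \cite[Theorem 3.13]{DLZ}. Table \ref{tab:summary} lists the correspondence.

\begin{table}[ht]
\centering
\caption{The results of \cite{DLZ} that are reproved here}\label{tab:summary}
\begin{tabular}{|l|l|l|}
\hline
Setting & In \cite{DLZ} & In this paper\\ \hline
Nonsingular pair & Theorem 3.8 & Theorem \ref{thm:nonsingular}\\
Singular pair & Theorem 3.9 & Theorem \ref{thm:singular}\\
Nonsingular set, necessary condition & Theorem 3.11 & Corollary \ref{cor:sets}(i)\\
Nonsingular set, sufficient conditions & Theorems 3.13, 3.14 & Corollary \ref{cor:sets}(ii)\\
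Positive definite set & Theorem 3.10 & Corollary \ref{cor:sets}(iii)\\ \hline
\end{tabular}
\end{table}

Several ingredients are classical. Minimizing a norm along an orbit is the method of Kempf and Ness \cite{KN}, developed over $\RR$ in \cite{RS,BL}; for matrix similarity it appears already in Mirsky \cite{Mirsky}. We need only its first-order condition, which is Lemma \ref{lem:min}. Up to a scalar, the resulting identity is the doubly stochastic condition of operator scaling \cite{Gurvits}, and our use of it is modelled on the familiar proof that a normal triangular matrix is diagonal. Dendrinos, Mustata and Vitturi \cite{DMV} used geometric invariant theory to read a different property of a real symmetric pair from $\det(xA+yB)$, with a separate argument for singular pairs. The triangularization criterion used for larger sets is McCoy's \cite{McCoy}. What we add is the splitting in Lemma \ref{lem:split} and its application to TWSD-B. Everything we need from these sources is proved below.

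Section \ref{sec:prelim} restates TWSD-B in terms of an orbit closure and carries out the minimization. Section \ref{sec:pairs} proves the characterization of pairs. Section \ref{sec:sets}, which is not needed for pairs, treats nonsingular sets of any finite size, and Section \ref{sec:concl} comments on the scope of the method.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
All matrices and vectors are real. The symbol $\|\cdot\|$ stands for the Frobenius or Euclidean norm, $\SO_m$ for the group of orthogonal matrices in $\SL_m(\RR)$, and $\Diag\{X,Y\}$ for a block diagonal matrix. Blocks of order zero are allowed and have determinant $1$. We write $[X,Y]=XY-YX$. The set $\cC$ in \eqref{eq:C} is regarded as an ordered tuple, and we put
\[
f_\cC(x_1,\ldots,x_L)=\det(x_1A_1+\cdots+x_LA_L).
\]
Thus $\cC$ is singular exactly when $f_\cC$ is the zero polynomial.

\subsection{The orbit closure under $\SL_m(\RR)$}
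Let $\cO(\cC)$ be the Euclidean closure of
\[
\{(P^\T A_1P,\ldots,P^\T A_LP): P\in\SL_m(\RR)\}.
\]
The bounded sequences $D_k^{(i)}$ in \eqref{eq:def} converge along a common subsequence. Hence, as noted in \cite[Remark 3.4]{DLZ}, \emph{$\cC$ is TWSD-B exactly when $\cO(\cC)$ contains a tuple of diagonal matrices}. By continuity, $\cO(\cC)$ is invariant under congruence by $\SL_m(\RR)$, and
\begin{equation}\label{eq:inv}
\det(x_1B_1+\cdots+x_LB_L)=f_\cC(x_1,\ldots,x_L)\quad\text{for all }(B_1,\ldots,B_L)\in\cO(\cC).
\end{equation}
In particular, $\cO(\cC)$ does not contain the zero tuple if $\cC$ is nonsingular.

\begin{lemma}\label{lem:min}
For $\cC$ as in \eqref{eq:C}, there are $(B_1,\ldots,B_L)\in\cO(\cC)$ and $c\geq0$ such that $\sum_iB_i^2=cI_m$.
\end{lemma}

\begin{proof}
Choose $(B_1,\ldots,B_L)$ to minimize $\sum_i\|B_i\|^2$ on the nonempty closed set $\cO(\cC)$. Put $G=\sum_iB_i^2$, $c=\tr(G)/m$ and $X=G-cI_m$. Since $X$ is symmetric with trace zero, $e^{tX}$ is symmetric and lies in $\SL_m(\RR)$ for all real $t$. Minimality gives
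\[
0=\frac{d}{dt}\Big|_{t=0}\sum_i\|e^{tX}B_ie^{tX}\|^2
=2\sum_i\tr\big(B_i(XB_i+B_iX)\big)=4\tr(XG)=4\|X\|^2.
\]
Hence $G=cI_m$.
\end{proof}

\section{Characterizations of TWSD-B for a pair}\label{sec:pairs}

\subsection{A splitting lemma}
Both cases will be read off from the following lemma.

\begin{lemma}\label{lem:split}
Let $\cC$ be as in \eqref{eq:C}, and suppose that $\cO(\cC)$ does not contain the zero tuple. Then it contains a tuple $(\Diag\{D_i,R_i\})_{1\leq i\leq L}$, with the $D_i$ diagonal and the $R_i$ of a common order $r$, $0\leq r\leq m$, such that\\
(i) $\det(x_1D_1+\cdots+x_LD_L)$ is not the zero polynomial;\\
(ii) $\dim\spn\{R_1v,\ldots,R_Lv\}\geq2$ for every nonzero $v\in\RR^r$.
\end{lemma}

\begin{proof}
Take $B_i$ and $c$ from Lemma \ref{lem:min}. Then $c=\frac1m\sum_i\|B_i\|^2>0$. Choose a maximal orthonormal family, possibly empty, of common eigenvectors of the $B_i$, and complete it to the columns of an orthogonal matrix $Q$. After negating a column if necessary, $Q\in\SO_m$. Since $B_i$ is symmetric,
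\[
Q^\T B_iQ=\Diag\{D_i,R_i\}
\]
with $D_i$ diagonal and $R_i$ symmetric. This tuple lies in $\cO(\cC)$, and by maximality the $R_i$ have no common eigenvector. Moreover,
\begin{equation}\label{eq:blocks}
\sum_iD_i^2=cI_{m-r},\qquad\sum_iR_i^2=cI_r.
\end{equation}
By the first identity, each diagonal entry of $\sum_ix_iD_i$ is a nonzero linear form. This proves (i).

If (ii) fails, there are unit vectors $u,v$ and real numbers $\lambda_i$ with $R_iv=\lambda_iu$ for all $i$. Changing the signs of $u$ and of the $\lambda_i$ if necessary, we may assume $u+v\neq0$. The second identity in \eqref{eq:blocks} gives $\sum_i\|R_iu\|^2=c$ and $\sum_i\lambda_i^2=\sum_i\|R_iv\|^2=c$. Symmetry gives $v^\T R_iu=\lambda_i$. Therefore
\[
\sum_i\|R_iu-\lambda_iv\|^2=c-2c+c=0.
\]
So $R_i(u+v)=\lambda_i(u+v)$ for all $i$, and $u+v$ is a common eigenvector, a contradiction.
\end{proof}

For $L=2$, statement (ii) says that $R_1v$ and $R_2v$ are linearly independent whenever $v\neq0$. Together with \eqref{eq:inv}, the lemma then gives
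\begin{gather}
f_\cC(x,y)=\det(xD_1+yD_2)\det(xR_1+yR_2),\label{eq:factor}\\
\det(xR_1+yR_2)\neq0\quad\text{for all }(x,y)\in\RR^2\setminus\{(0,0)\}.\label{eq:nozero}
\end{gather}

\subsection{Nonsingular pairs}
By linearity, whether a set is TWSD-B depends only on its span. For a nonsingular pair we may therefore take the first matrix to be nonsingular.

\begin{theorem}[{\cite[Theorem 3.8]{DLZ}}]\label{thm:nonsingular}
Let $A,B$ be real symmetric $m\times m$ matrices with $A$ nonsingular. The pair $\cC=\{A,B\}$ is TWSD-B if and only if all eigenvalues of $A^{-1}B$ are real.
\end{theorem}

\begin{proof}
The eigenvalues of $A^{-1}B$ are the roots of the nonzero polynomial $\chi(t)=f_\cC(t,-1)$. If $\cO(\cC)$ contains a diagonal pair, then by \eqref{eq:inv} $\chi$ is a product of real polynomials of degree at most one, so its roots are real.

Conversely, suppose that all roots of $\chi$ are real. Lemma \ref{lem:split} applies because $\cC$ is nonsingular. The polynomial $\det(tR_1-R_2)$ divides $\chi$ by \eqref{eq:factor}. By \eqref{eq:nozero} it has no real root, and it has degree $r$ because $\det R_1\neq0$. Hence $r=0$, and $\cO(\cC)$ contains the diagonal pair $(D_1,D_2)$.
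\end{proof}

\subsection{Singular pairs}
Here the limit can be taken to be zero, as it is in the proof in \cite{DLZ}.

\begin{theorem}[{\cite[Theorem 3.9]{DLZ}}]\label{thm:singular}
If $\cC=\{A,B\}$ is a singular pair of real symmetric $m\times m$ matrices, then $(0,0)\in\cO(\cC)$. In particular, $\cC$ is TWSD-B.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{lem:split} applies. By its part (i) and \eqref{eq:nozero}, neither factor in \eqref{eq:factor} is the zero polynomial. Then $f_\cC$ is not the zero polynomial, so $\cC$ is nonsingular, a contradiction.
\end{proof}

This finishes the proof of the characterization of pairs.

\begin{remark}
In the setting of Theorem \ref{thm:nonsingular}, the sequence built in \cite{DLZ} keeps $P_k^\T AP_k$ equal to a fixed diagonal matrix. Any sequence $P_k\in\SL_m(\RR)$ with diagonal limits can be corrected to do so. Suppose that $P_k^\T AP_k\to D$ with $D$ diagonal, so that $\det D=\det A\neq0$. For large $k$, Gaussian elimination gives $P_k^\T AP_k=U_k^\T\Delta_kU_k$, with $U_k\to I_m$ unit upper triangular and $\Delta_k\to D$ diagonal. The matrix $W_k=(D^{-1}\Delta_k)^{1/2}U_k$ has determinant one and tends to $I_m$. Replacing $P_k$ by $P_kW_k^{-1}$ makes $P_k^\T AP_k=D$ and leaves the limit of $P_k^\T BP_k$ unchanged.
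\end{remark}

\section{Characterizations of TWSD-B for a nonsingular set}\label{sec:sets}

\subsection{Simultaneous triangularization}
In this section, a polynomial in a tuple of matrices means a real polynomial in $L$ noncommuting variables, with a constant term allowed. We say that a tuple $M=(M_1,\ldots,M_L)$ of real square matrices has \emph{property} (T) if every $M_i$ has only real eigenvalues and $p(M)[M_i,M_j]$ is nilpotent for all $i,j$ and all polynomials $p$. If the $M_i$ are block upper triangular for a common partition, property (T) passes to each tuple of diagonal blocks.

The next lemma is the real form of McCoy's theorem \cite{McCoy}. We include a standard proof.

\begin{lemma}\label{lem:mccoy}
A tuple $M$ of real $n\times n$ matrices, $n\geq1$, has property (T) if and only if one real similarity makes all the $M_i$ upper triangular. In that case the $M_i$ have a common real eigenvector.
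\end{lemma}

\begin{proof}
Real upper triangular matrices have property (T), since their commutators are strictly upper triangular.

Conversely, assume (T), and let $W\subseteq\RR^n$ be a minimal nonzero subspace invariant under all the $M_i$. Suppose that $z=[M_i,M_j]w\neq0$ for some $w\in W$. The vectors $p(M)z$ form a nonzero invariant subspace of $W$, so one of them equals $w$. Then $p(M)[M_i,M_j]$ has the eigenvalue $1$, contrary to (T). Thus the $M_i$ commute on $W$. Each restriction $M_i|_W$ has a real eigenvalue, whose eigenspace is invariant under all the $M_j$ and hence equals $W$. So every nonzero vector of $W$ is a common eigenvector. Take one as the first basis vector and apply induction on $n$ to the remaining diagonal block.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:sets}
Let $\cC$ be as in \eqref{eq:C}, and suppose that $S\in\spn(\cC)$ is nonsingular. Then $\cC$ is TWSD-B if and only if the matrices $M_i=S^{-1}A_i$, $1\leq i\leq L$, are simultaneously triangularizable over $\RR$.
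\end{theorem}

\begin{proof}
By Lemma \ref{lem:mccoy}, we must show that $\cC$ is TWSD-B exactly when $M$ has property (T). Write $S=\sum_i\alpha_iA_i$. Consider any tuple in $\cO(\cC)$, say $B_i=\lim_kP_k^\T A_iP_k$ with $P_k\in\SL_m(\RR)$. The matrix $S'=\sum_i\alpha_iB_i$ is nonsingular by \eqref{eq:inv}, and
\[
N_i:=(S')^{-1}B_i=\lim_{k\to\infty}P_k^{-1}M_iP_k.
\]
For every polynomial $q$, the matrices $q(N)$ and $q(M)$ therefore have the same characteristic polynomial. So $N$ has property (T) if and only if $M$ does.

If $\cC$ is TWSD-B, choose the $B_i$ diagonal. Then the $N_i$ are diagonal and (T) holds.

Conversely, assume (T) and choose $B_i=\Diag\{D_i,R_i\}$ as in Lemma \ref{lem:split}. Suppose that $r\geq1$, and put $R=\sum_i\alpha_iR_i$. The lower diagonal blocks $R^{-1}R_i$ of the $N_i$ have property (T), so they have a common real eigenvector $v$. Every $R_iv$ is then a multiple of $Rv$, contrary to Lemma \ref{lem:split}(ii). Hence $r=0$, and $\cC$ is TWSD-B.
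\end{proof}

\begin{corollary}\label{cor:sets}
Let $\cC$ be as in \eqref{eq:C}, let $S\in\spn(\cC)$ be nonsingular, and put $M_i=S^{-1}A_i$.\\
(i) If $\cC$ is TWSD-B, then every $M_i$ has only real eigenvalues and every $[M_i,M_j]$ is nilpotent.\\
(ii) If the $M_i$ commute and have only real eigenvalues, then $\cC$ is TWSD-B.\\
(iii) If $S$ is positive definite, then TWSD-B and SD are equivalent for $\cC$.
\end{corollary}

\begin{proof}
We have shown that TWSD-B is equivalent to property (T) for $M$. Taking $p=1$ gives (i), and the hypothesis of (ii) implies (T).

For (iii), SD always implies TWSD-B, so assume that $\cC$ is TWSD-B. The matrices $H_i=S^{-1/2}A_iS^{-1/2}=S^{1/2}M_iS^{-1/2}$ are symmetric. Their commutators are skew-symmetric and, by (i), nilpotent, so they vanish. Hence some $Q\in\SO_m$ diagonalizes all the $H_i$, and $P=(\det S)^{1/(2m)}S^{-1/2}Q\in\SL_m(\RR)$ makes every $P^\T A_iP$ diagonal.
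\end{proof}

In \cite{DLZ}, statement (ii) is proved for triples $\{S,A_1,A_2\}$, and for sets in which some $M_i$ has no two Jordan blocks with the same size and eigenvalue. It is asked in \cite[Section 9]{DLZ} whether the latter sufficient condition is necessary. The next example shows that even commutativity is not.

\begin{example}[A TWSD-B triple for which the $M_i$ do not commute]
Let $\cC=\{S,A_1,A_2\}$, where
\[
S=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix},\quad
A_1=\begin{bmatrix}0&0&0\\0&1&0\\0&0&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0&0\\0&0&1\\0&1&0\end{bmatrix}.
\]
In terms of the standard basis, $M_1=e_2e_2^\T$ and $M_2=e_1e_2^\T+e_2e_3^\T$. Both are upper triangular, so $\cC$ is TWSD-B by Theorem \ref{thm:sets}. However, $[M_1,M_2]=e_2e_3^\T-e_1e_2^\T\neq0$.
\end{example}

\section{Conclusions}\label{sec:concl}

The identity $\sum_iB_i^2=cI_m$, which holds at a point of least norm in the orbit closure, replaces the canonical forms in the characterization of TWSD-B pairs. It handles singular and nonsingular pairs together, and it also yields a characterization of nonsingular TWSD-B sets of any finite size.

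The argument obtains the matrices $P_k$ from a norm-minimizing sequence followed by one rotation. It gives no closed formula for them, whereas the construction of \cite{DLZ} does once a canonical form has been computed. We have not characterized singular sets of three or more matrices, nor have we treated the unbounded notion TWSD of \cite{DLZ}, in which the diagonal entries may diverge.

\end{document}
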